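# Computable Learning Leads to Equilibrium in General Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the grain of truth problem for agents that have to be computable. The games may be unknown, non-Markov, and privately monitored, with any number of players. Previous solutions at this level of generality rely on a reflective oracle, which is incomputable. We show that (1) for every effectively enumerable class of games, a single computable policy converges in self-play to $\varepsilon$-Nash equilibrium in each game of the class, and (2) an oracle suffices to do this for all computable games if and only if it is high or of PA degree. In particular, reflective oracles are not needed for learning equilibria.

## 1 Introduction

An agent that learns among other learners needs hypotheses about them, and they need hypotheses about it. Kalai and Lehrer proved that Bayesian players approach equilibrium if their beliefs contain a *grain of truth*, that is, give positive weight to what the others actually do [KL93]. The *grain of truth problem* asks for a large class of policies that contains good learners for that same class [Hut09, Q. 5j]. Several impossibility results limit what such a class can look like [Nac97, Nac05, FY01].

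For repeated matrix games there are learning rules that reach equilibrium when actions are observed [FY03, Nog15] or payoffs are generic [GL07]. We are interested in *general games*, in which percepts may depend on the entire past and each player sees only its own actions and percepts.

The strongest known result in this setting is due to Leike, Taylor, and Fallenstein [LTF16] and Wyeth, Hutter, Leike, and Taylor [WHLT25, Thm. 5]. They give *limit computable* policies such that, in every computable game, the probability that all players are $\varepsilon$-best responding tends to one. Their agents share a *reflective oracle* [FTC15], which answers questions about programs that use the oracle themselves. No such oracle is computable.

Some incomputability is expected, because even a lone agent cannot computably learn all computable environments [LH11]. For a lone agent that obstacle disappears once the class can be effectively enumerated. With several agents there is a second obstacle: each has to learn an environment that contains the others. To our knowledge it has been open whether this self-reference forces incomputability.

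We prove that it does not. Every enumerable class of games is learned by one computable policy (Theorem 2). Examples are the class of all polynomial-time games and the class of all finite partially observable stochastic games with rational parameters. The copies of the policy share no randomness, and they know neither the game, nor the number of players, nor their own seat. This gives a computable grain of truth with asymptotic in place of exact Bayes-optimality (Corollary 9). We also determine which oracles suffice for all computable games (Theorem 10). This implies the limit computability result above and strengthens it (Corollary 12).

The difficulty is present even in one known game. An agent can solve finite truncations, but the equilibria of successive truncations need not fit together. When the players change from one to the next at a predictable time, they may all be acting badly just before it. We let them change at random times, on which they come to agree through their own percepts.

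The proof draws on the following earlier ideas.

- Leike, Lattimore, Orseau, and Hutter [LLOH16] study asymptotic optimality in mean by committing to a sampled policy for an effective horizon and using convergence of the posterior to pass from on-policy to off-policy prediction. Lemmas 4 and 7 adapt this technique.
- Choosing experiments by their information gain goes back to [OLH13, Lat13, CCH19].
- Lemma 3 is a version of the critical path argument of Kajii and Morris [KM97].
- The scheduling is a finite injury argument [Soa16].

Our notation is listed in Appendix A, and three technical proofs are in Appendix B.

## 2 Preliminaries

We fix a finite set of actions $\mathcal A\supseteq\{0,1\}$ and a finite set of percepts $\mathcal E$. Each percept includes a rational reward in $[0,1]$, and the rewards $0$ and $1$ both occur. A *policy* maps each history $h_{<t}\in(\mathcal A\times\mathcal E)^{t-1}$ to a distribution over actions.

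A *game* $\sigma$ with $n$ *seats* maps the joint history and the current joint action to a distribution over $\mathcal E^n$. Each seat sees only its own history. An *environment* is a game with one seat. We write $\sigma(e_{1:t}\,\|\,a_{1:t})$ for the product of the game's conditional probabilities up to time $t$.

A real-valued function is *computable* iff it can be computed to any requested precision. A game is computable iff $\sigma(e_{1:t}\,\|\,a_{1:t})$ is. A class of games or policies is *enumerable* iff it can be listed so that one program computes the $g$-th member, including its number of seats, from $g$.

We fix a summable discount function $\gamma_t\ge0$ such that $\gamma_t$ and $\Gamma_t:=\sum_{j\ge t}\gamma_j$ are computable and $\Gamma_t>0$. Values in an environment $\nu$ are
$$V^\pi_\nu(h_{<t}):=\frac1{\Gamma_t}\,\mathbb E^\pi_\nu\Big[\sum_{j\ge t}\gamma_jr_j\,\Big|\,h_{<t}\Big],\qquad V^*_\nu:=\sup_\pi V^\pi_\nu .$$
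A game together with the policies of the other seats determines the *subjective environment* $\sigma_i$ of seat $i$.

**Definition 1 (Learning a Game).** A policy $\pi$ *learns* $\sigma$ iff, when all seats follow $\pi$ with independent randomization,
$$\mathbb E\big[V^*_{\sigma_i}(h^i_{<t})-V^\pi_{\sigma_i}(h^i_{<t})\big]\to0\quad\text{as }t\to\infty\text{, for every seat }i. \tag{1}$$

For one seat this is asymptotic optimality in mean [LLOH16]. The difference in (1) lies in $[0,1]$. So (1) holds iff, for each $\varepsilon>0$, the probability that every seat plays an $\varepsilon$-best response tends to one. This is the notion of convergence to equilibrium used in [LTF16, WHLT25].

Choose a computable sequence $1=u_1<u_2<\dots$ with $\Gamma_{u_{m+1}}\le2^{-m}\Gamma_{u_m}$. *Period* $m$ consists of the times $u_m\le t<u_{m+1}$. For $t$ in period $m$ the *truncated return* is
$$U_t:=\frac1{\Gamma_t}\sum_{t\le j<u_{m+2}}\gamma_jr_j\in[0,1].$$
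The weight that it omits is
$$\Gamma_{u_{m+2}}/\Gamma_t\le2^{-m-1}. \tag{2}$$

## 3 One Computable Policy Learns Any Enumerable Class

**Theorem 2 (Computable Convergence to Equilibrium).** For every enumerable class of games there is a computable policy that learns every game in the class. The same holds relative to any oracle.

### 3.1 The Algorithm

**The prior.** Let $\sigma_1$ be the one-seat game with uniformly random percepts. By inserting copies of $\sigma_1$ into the enumeration, we may assume that $\sigma_g$ has $n_g\le g$ seats. Draw $g$ with probability $w_g$, where $w_g:=2^{-g^2}$ for $g\ge2$ and $w_1$ takes the remaining mass. Then
$$\mathbb E[n_g]\le2,\qquad P(g>D)\le2^{-D^2}\quad(D\ge1). \tag{3}$$
Next draw a uniformly random *focal seat* $i\le n_g$. Returns $U_t$ refer to this seat.

**Plans.** At the start of step $t$ each seat privately draws a number $z_t$ uniformly from $\{1,\dots,2^t\}$. Its *record* at time $t$ is $(z_1,\dots,z_t,h_{<t})$. There are finitely many records for each time. We write $X_t$ for the focal record, and $x_u$ for the time-$u$ prefix of a record $x$.

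A *plan* maps records to distributions over actions. It is *finite* iff it is a rational table up to some time and uniform afterwards. The plan $\pi\oplus_t\phi$ follows $\pi$ before time $t$ and $\phi$ from then on.

The *weight* $\pi[x]$ is the product of the probabilities that $\pi$ gives to the actions in $x$. A convex combination of plans means the plan with that combination of weights. It acts as if the seat had privately drawn one of the components at the start [Kuh53]. At records of weight zero we let it follow the first component.

Let $P^{\phi,\rho}$ be the distribution of play when the focal seat follows $\phi$ and all other seats follow $\rho$, and let $P^\pi:=P^{\pi,\pi}$. The probability of a finite joint outcome is the product of the weights of the seats' records and a factor that does not depend on the plans.

For an event $C$ determined by $X_t$, define the *gap*
$$G_t(\pi;C):=\sup_\phi\ \mathbb E^{\pi\oplus_t\phi,\,\pi}[U_t1_C]-\mathbb E^\pi[U_t1_C].$$
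We write $G_t(\pi)$ when $C$ is the sure event. The focal seat may choose to deviate only on $C$, so $G_t(\pi;C)\le G_t(\pi)$.

The algorithm is a deterministic computation that repeatedly revises a finite plan $\pi$. It runs in *epochs* $k=1,2,\dots$, and epoch $k$ consists of *windows* of $2^k$ periods each. For the window made of periods $m,\dots,m+2^k-1$, put
$$u:=u_m,\qquad v:=u_{m+2^k+1}.$$
Thus $v$ lies one period beyond the window, and $X_v$ determines $U_t$ for every $t$ in the window. We will always have $u\ge m\ge k$. A plan is *admissible* for the window iff it agrees with the current plan before time $u$. Every revision is admissible, so the distribution $P$ of the play before $u$ is already final.

**Flags.** For each *level* $\ell\ge1$ and each $s\in\{1,\dots,2^\ell\}$, some records carry the *flag* $(\ell,s)$. Initially these are the records with $z_\ell=s$. Flags are inherited by extensions of a record and are never removed. At time $u$, let
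$$N^{\ell,s}:=\{g\le\ell\text{ and no seat's time-}u\text{ record carries }(\ell,s)\}.$$

To *update* the flag $(\ell,s)$, go through the unflagged time-$u$ records $x$ with $\pi[x]>0$. Because of $\sigma_1$, these are exactly the unflagged records of positive probability. Approximate $P(N^{\ell,s}\mid X_u=x)$ to within $1/(8\ell)$. If the result is at most $3/(8\ell)$, flag $x$ and start over. This terminates, and it has two properties:

- when $x$ is flagged, $P(N^{\ell,s}\mid X_u=x)\le1/(2\ell)$ just beforehand;
- at the end, every unflagged $x$ of positive probability satisfies
$$P(N^{\ell,s}\mid X_u=x)\ge\frac1{4\ell}. \tag{4}$$

Informally, a seat takes up a flag once it is confident that someone has it.

**Experiments.** After the updates, let $Y^\ell:=\big(g,i,(1_{N^{\ell,s}})_{s\le2^\ell}\big)$. For admissible $\phi,\rho$ define
$$\Delta_\ell(\phi,\rho):=\sum_{y,x}\Big|P^{\phi,\rho}(Y^\ell=y,X_v=x)-P(Y^\ell=y\mid X_u=x_u)\,P^{\phi,\rho}(X_v=x)\Big|.$$
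This is the expected $\ell_1$-distance by which the focal posterior of $Y^\ell$ moves between $u$ and $v$.

A *level-$\ell$ experiment* is a plan $\tilde\pi=(1-2^{-\ell})\pi+2^{-\ell}\rho$ with $\rho$ admissible. Put
$$D_\ell:=2\ell+9,\qquad\theta_\ell:=\frac{2^{-\ell-D_\ell^2}}{2D_\ell}.$$
The number $\Delta_\ell(\tilde\pi,\tilde\pi)$ is a computable function of the table of $\rho$ on $[u,v)$, which ranges over a finite product of simplices. Hence its maximum is computable, and a search in parallel achieves one of the following:

- it finds a finite experiment with $\Delta_\ell(\tilde\pi,\tilde\pi)>\theta_\ell$, and we call level $\ell$ *active* in this window;
- it verifies that all level-$\ell$ experiments have $\Delta_\ell(\tilde\pi,\tilde\pi)<2\theta_\ell$, and we call level $\ell$ *quiet*.

**Handovers.** Let $0\le c\le k$. For a time-$u$ record let $\tau$ be the least $s$ such that it carries the flag $(c,s)$. For $c=0$ put $\tau:=1$. The record's *release time* is $u_{m+\tau}$. Let $M:=m+(k+3)2^{k+1}$. A *level-$c$ handover* is a finite admissible plan $\pi'$ such that

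- **(H1)** $\pi'$ agrees with $\pi$ on each record before its release time, and
- **(H2)** $G_t\big(\pi';\{u_{m+\tau(X_u)}\le t\}\big)<2^{-k}$ for all $u\le t<u_M$.

> **Algorithm 1.** Start with the uniform plan $\pi$. For $k=1,2,\dots$, set $c:=k$ and repeat the following.
> 1. Take the next $2^k$ periods as the window.
> 2. Update the flags of levels $1,\dots,c$ and classify these levels as active or quiet.
> 3. If some level is active, let $\ell$ be the least one. Replace $\pi$ by the experiment found for it, and set $c:=\ell-1$.
> 4. Otherwise replace $\pi$ by a level-$c$ handover and end the epoch.

Epoch $k$ has at most $k+1$ windows. All seats are released by the end of a handover window, and $u_M$ lies beyond the next epoch. So by (H2), the plan $\pi$ at the start of an epoch $k\ge2$ satisfies
$$G_t(\pi)<2^{-(k-1)}\quad\text{for all }t\text{ in epoch }k. \tag{5}$$

### 3.2 Convergence in Mean

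The proof of Theorem 2 rests on five lemmas. The first makes release times unpredictable.

**Lemma 3 (Flags are Rare).** At all times, the focal record carries the flag $(\ell,s)$ with probability at most $6\cdot2^{-\ell}$.

*Proof.* Let $B$ be the event that the focal record is flagged. Let $J$ be the event that $g\le\ell$ and some seat is flagged. Initially $P(J)\le2\cdot2^{-\ell}$ by (3).

Suppose an update flags the record $x$. This raises $P(B)$ by $P(X_u=x)$. Given $g$, the focal seat is uniform and independent of the play. So the update raises $P(J)$ by
$$P(N^{\ell,s},\text{ some seat has record }x)\le\ell\,P(N^{\ell,s},X_u=x)\le\tfrac12P(X_u=x).$$
Summing over all updates gives $P(J)\le2\cdot2^{-\ell}+P(B)/2$. Also $P(B)\le P(J)+P(g>\ell)\le P(J)+2^{-\ell}$. The two inequalities give the claim. ∎

**Lemma 4 (Quiet Levels Reveal Little).** If level $\ell$ is quiet, then $\Delta_\ell(\phi,\rho)\le4^{-\ell}$ for all admissible $\phi$ and $\rho$.

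*Proof.* See Appendix B. ∎

**Lemma 5 (Handovers Exist).** A level-$c$ handover always exists and can be computed.

*Proof.* See Appendix B. ∎

The next lemma contains the main point. If flagged seats could influence an unflagged one, they could signal to it, and the level would not be quiet.

**Lemma 6 (Cost of a Revision).**

(a) A level-$\ell$ experiment $\tilde\pi$ satisfies $G_t(\tilde\pi)\le G_t(\pi)+4\cdot2^{-\ell}$ for all $t$.

(b) If level $c\ge1$ is quiet, a level-$c$ handover $\pi'$ in epoch $k$ satisfies, for all $t$ in its window,
$$G_t(\pi')\le G_t(\pi)+2^{-k}+22c\,2^{-c}.$$

*Proof.* (a) The plan $\tilde\pi\oplus_t\phi$ is the mixture of $\pi\oplus_t\phi$ and $\rho\oplus_t\phi$ with the same coefficients as $\tilde\pi$. By (3), the probability that any seat draws its second component is at most $2\cdot2^{-\ell}$. So each of the two expectations in the gap changes by at most this amount.

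(b) We first bound influence. Let $(\phi,\rho)$ and $(\phi',\rho')$ be admissible pairs that agree on all records whose time-$u$ prefix does not carry $(c,r)$. Write $P_1,P_2$ for the two distributions, $N:=N^{c,r}$, and $q(x):=P(N\mid X_u=x_u)$.

On $N$ all seats act alike under both pairs, so $P_1(N,X_v=x)=P_2(N,X_v=x)$. The event $N$ is determined by $Y^c$, so Lemma 4 gives
$$\sum_x\big|P_j(N,X_v=x)-q(x)P_j(X_v=x)\big|\le4^{-c}\qquad(j=1,2).$$
The triangle inequality and (4) yield
$$\sum_{x:\ x_u\text{ without }(c,r)}\big|P_1(X_v=x)-P_2(X_v=x)\big|\le8c\,4^{-c}. \tag{6}$$

Now let $t$ lie in period $m+s$. Split according to the focal value of $\tau$ into
$$C_1:=\{\tau\le s\},\qquad C_2:=\{\tau=s+1\},\qquad C_3:=\{\tau\ge s+2\}.$$
Then $G_t(\pi')\le\sum_jG_t(\pi';C_j)$. The first term is below $2^{-k}$ by (H2). The second is at most $P(C_2)\le6\cdot2^{-c}$ by Lemma 3.

For the third term we may assume $s+2\le2^c$. Let $\pi^{[r]}$ follow $\pi'$ on records with $\tau\le r$ and $\pi$ on all others. Then $\pi^{[0]}=\pi$. By (H1), $\pi^{[s+1]}$ agrees with $\pi'$ before time $u_{m+s+2}$, and later times do not affect $U_t$.

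The plans $\pi^{[r-1]}$ and $\pi^{[r]}$ differ only where $\tau=r$, and such records carry $(c,r)$. On $C_3$ the focal record carries none of the flags $(c,1),\dots,(c,s+1)$. So by (6), passing from $r-1$ to $r\le s+1$ changes each of
$$\mathbb E^{\pi^{[r]}\oplus_t\phi,\,\pi^{[r]}}[U_t1_{C_3}]\qquad\text{and}\qquad\mathbb E^{\pi^{[r]}}[U_t1_{C_3}]$$
by at most $8c\,4^{-c}$, whatever $\phi$ is. There are at most $2^c$ such steps. Therefore
$$G_t(\pi';C_3)\le G_t(\pi;C_3)+16c\,2^{-c}\le G_t(\pi)+16c\,2^{-c}.$$
Adding the three bounds proves (b). ∎

Let $\pi^\infty$ be the limit of the plans produced by Algorithm 1. Its table for time $t$ is final once a window starts after $t$, so $\pi^\infty$ is computable. Release times lie at least one period after the start of their window, which gives the following observation.

> $(\ast)$ Once a window has been processed, the only revision that can still change the plan before its time $v$ is an experiment in the very next window.

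**Lemma 7 (Experiments Die Out).** Each level has only finitely many experiments.

*Proof.* Suppose not, and let $\ell$ be the least level with infinitely many. After a level-$\ell$ experiment, the next window holds either a handover or an experiment of lower level. The latter happens only finitely often. So by $(\ast)$, infinitely many level-$\ell$ experiments agree with $\pi^\infty$ before their time $v$. Write $Y_u$ for the variable $Y^\ell$ of the window starting at $u$. Under $P:=P^{\pi^\infty}$, infinitely many windows then satisfy
$$\mathbb E\big\|P(Y_u\in\cdot\mid X_v)-P(Y_u\in\cdot\mid X_u)\big\|_1>\theta_\ell. \tag{7}$$

Flags are never removed, so each of the finitely many indicators in $Y_u$ is nonincreasing in $u$. On every outcome, $Y_u$ therefore eventually equals a limit $Y_\infty$. Replacing $Y_u$ by $Y_\infty$ changes the left side of (7) by at most $4P(Y_u\ne Y_\infty)$, which tends to zero. What remains is
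$$\sum_y\mathbb E\big|P(Y_\infty=y\mid X_v)-P(Y_\infty=y\mid X_u)\big|.$$
Each term tends to zero by the martingale convergence theorem and is at most $2P(Y_\infty=y)$. Hence the sum tends to zero, contradicting (7). ∎

*Proof of Theorem 2.* Average the weights of $\pi^\infty$ over the private numbers $z_1,z_2,\dots$ to obtain a policy $\bar\pi$ on histories. Its action probabilities are ratios of computable finite sums of rationals; we take them to be uniform where the denominator vanishes. It induces the same distribution over histories as $\pi^\infty$, also when a seat switches to another policy at some time. We show that $\bar\pi$ learns every $\sigma_g$.

Fix $\ell\ge1$. By Lemma 7, in all sufficiently late epochs every experiment has level greater than $\ell$. In these epochs $c\ge\ell$ throughout, and level $\ell$ is quiet in every window.

Let $t$ lie in such an epoch $k$, and start from (5). By $(\ast)$, the revisions that can affect $G_t$ are:

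- experiments of epoch $k$, whose levels are distinct and greater than $\ell$;
- the handover of epoch $k$, if $t$ lies in its window;
- at most one experiment of epoch $k+1$.

Lemma 6 gives
$$G_t(\pi^\infty)\le2^{-(k-1)}+4\cdot2^{-\ell}+\big(2^{-k}+22\ell\,2^{-\ell}\big)+2\cdot2^{-\ell}\le3\cdot2^{-k}+28\ell\,2^{-\ell}. \tag{8}$$

This controls deviations that do not know the game. Now fix a game $g$ and a seat $i$, and let $F$ be the event that this pair is drawn. Take any policy $d$ and put $\phi:=\pi^\infty\oplus_td$. Let $u,v$ belong to the window containing $t$, and let $q(x):=P(F\mid X_u=x_u)$. Both $\phi$ and $\pi^\infty$ are admissible for this window, and $Y^\ell$ determines $F$. Two applications of Lemma 4 give
$$\mathbb E^{\phi,\pi^\infty}[U_t1_F]-\mathbb E^{\pi^\infty}[U_t1_F]\le2\cdot4^{-\ell}+\sum_xq(x)\big(P^{\phi,\pi^\infty}(X_v=x)-P^{\pi^\infty}(X_v=x)\big)U_t(x).$$

The last sum is the gain of the following deviation: sample a game and a seat from the time-$u$ posterior, and switch to $d$ at time $t$ iff the sample is $(g,i)$. This deviation uses only the focal record, so its gain is at most $G_t(\pi^\infty)$.

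Divide by $P(F)=w_g/n_g$, take the supremum over $d$, and use (2) and (8). In the game $\sigma=\sigma_g$ we get
$$\limsup_{t\to\infty}\ \mathbb E\big[V^*_{\sigma_i}(h^i_{<t})-V^{\bar\pi}_{\sigma_i}(h^i_{<t})\big]\le\frac{n_g}{w_g}\big(2\cdot4^{-\ell}+28\ell\,2^{-\ell}\big).$$
Since $\ell$ was arbitrary, (1) follows. The algorithm accesses the class only through the numbers $n_g$ and approximations to the probabilities, so the proof relativizes. ∎

### 3.3 Hidden Rewards

The proof uses that rewards are part of the percepts: whatever matters to a seat can also inform it. Without this, computable convergence fails even in a known game.

**Example 8 (No Computable Convergence with Hidden Rewards).** Take two seats, actions $\{0,1\}$, and $\gamma_t=\gamma^t$. Let $\varphi_1,\varphi_2,\dots$ be the partial computable functions. Both seats watch a fair coin until it first shows heads, say at time $e$. They observe nothing afterwards.

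The game then runs $\varphi_e(1),\varphi_e(2),\dots$ in turn, one machine step per time step. Let $t_0:=e$, let $t_k$ be the time at which the $k$-th computation halts, and let $b_k$ be its output modulo $2$. A seat's *target* at time $t>e$ is $b_k$ if $t=t_k$. Otherwise it is the other seat's action at time $t+1$. Matching the target at time $t$ earns reward $1$ at time $t+1$, and all other rewards are $0$. This game is computable.

Suppose that rewards are hidden and two computable policies satisfy (1). Given $e$, their action sequences are independent and have computable distributions. By the recursion theorem there is an $e$ such that $\varphi_e(k)$ first finds $t_{k-1}$ by simulation, and then outputs a bit that seat 1 plays at time $t_{k-1}+1$ with probability at most $0.6$ given $e$. By induction $\varphi_e$ is total.

Condition on this $e$ and fix a bit $b$. Let $p$ be the probability that a seat plays $b$ at time $t$, and $q$ the probability that its target is $b$. The seat can play $b$ and then continue as if it had not deviated. This gains $(1-\gamma)\gamma(1-p)(2q-1)$. So by (1), for large $t$, $q\ge0.9$ implies $p\ge0.9$.

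For large $k$, backward induction from $t_k$ now shows that both seats play $b_k$ with probability at least $0.9$ at time $t_{k-1}+1$. This is a contradiction. If the rewards are shown, Theorem 2 provides a computable policy that learns the same game. ∎

## 4 Grains of Truth and Oracles

### 4.1 A Computable Grain of Truth

**Corollary 9 (Computable Grain of Truth).** Let $\mathcal G$ and $\Pi$ be enumerable classes of games and policies. There is a computable policy $\pi$ with the following properties. Let $\mathcal M$ consist of the subjective environments that arise from games in $\mathcal G$ when each other seat follows some policy in $\Pi\cup\{\pi\}$.

(a) $\pi$ is asymptotically optimal in mean in every $\mu\in\mathcal M$.

(b) For every prior $w$ of full support on $\mathcal M$, with Bayesian mixture $\xi$, and every $\mu\in\mathcal M$,
$$\mathbb E^\pi_\mu\big[V^*_\xi(h_{<t})-V^\pi_\xi(h_{<t})\big]\to0.$$

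*Proof.* Take a game in $\mathcal G$, fill a proper subset of its seats with policies from $\Pi$, and marginalize those seats out. The resulting games form an enumerable class. Theorem 2 for this class gives (a).

For (b), the value of a fixed policy is linear in the environment, so
$$V^*_\xi-V^\pi_\xi\le\sum_\nu w(\nu\mid h_{<t})\,(V^*_\nu-V^\pi_\nu).$$
Since $\xi\ge w(\mu)\mu$, the expectation in (b) is at most $w(\mu)^{-1}\sum_\nu w(\nu)\,\mathbb E^\pi_\nu[V^*_\nu-V^\pi_\nu]$. This tends to zero by (a) and dominated convergence. ∎

Exact optimality cannot be required here, even in one known environment. Let the environment announce a random index $e$ and ask for a bit. If $\varphi_e(e)$ halts with that bit, it pays reward $1$ from then on. An exactly optimal policy would separate two computably inseparable sets.

### 4.2 All Computable Games

A set $Q\subseteq\mathbb N$ is *high* iff $Q'\ge_T\emptyset''$. It has *PA degree* iff it computes a total $\{0,1\}$-valued function that equals $\varphi_e(e)$ whenever the latter is $0$ or $1$. We use the following theorem of Jockusch [Joc72]: *there is a uniformly $Q$-computable list of infinite binary sequences that includes all computable ones iff $Q$ is high or has PA degree.*

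**Theorem 10 (The Oracles that Learn All Computable Games).** For every set $Q$ the following are equivalent.

(i) Some $Q$-computable policy learns all computable games.

(ii) Some $Q$-computable policy learns all deterministic computable environments.

(iii) $Q$ is high or has PA degree.

We need a way to turn lists of sequences into lists of games.

**Lemma 11 (Decoding Games).** Uniformly in $n$, there is a computable map from all infinite binary sequences to $n$-seat games such that every computable $n$-seat game is the image of a computable sequence.

*Proof.* See Appendix B. ∎

*Proof of Theorem 10.* Clearly (i) implies (ii). Under (iii), Jockusch's theorem and Lemma 11 give a $Q$-enumerable class that contains all computable games. Theorem 2 relative to $Q$ then gives (i).

Assume that $\pi$ witnesses (ii). For a binary sequence $b$, let $\nu_b$ pay reward $1$ throughout period $m$ if the action at time $u_m$ was $b_m$, and reward $0$ otherwise. It gives no other information. At time $u_m$ the optimal value is $1$, so the expectation in (1) is at least $(1-2^{-m})P(a_{u_m}\ne b_m)$. Hence $P(a_{u_m}=b_m)\to1$ for every computable $b$.

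The probability $P(a_{u_m}=1)$ is a $Q$-computable function of $b_{<m}$ alone. Approximate it to within $1/4$ and round to a bit $f(b_{<m})$. Then $f$ is total and $Q$-computable, and every computable $b$ has $f(b_{<m})=b_m$ for all large $m$. Extending each finite string by iterating $f$ produces a uniformly $Q$-computable list that includes all computable sequences. Jockusch's theorem gives (iii). ∎

### 4.3 Implications

By the equivalence of (i) and (ii), learning equilibria among copies of oneself takes exactly the same oracles as learning alone. These include oracles that compute no reflective oracle.

**Corollary 12 (Reflective Oracles are Unnecessary).** There is a limit computable policy that learns all computable games and from which no reflective oracle can be computed.

*Proof.* There is a high computably enumerable set $Q$ that is not Turing complete [Sac63]. A computably enumerable set of PA degree is Turing complete [JS72], so $Q$ does not have PA degree. Theorem 10 gives a $Q$-computable policy, and it is limit computable because $Q\le_T\emptyset'$.

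Ask a reflective oracle whether the program $\varphi_e(e)$ outputs $1$ with probability above $1/2$. By definition it answers yes with probability one if the output is $1$, and with probability zero if the output is $0$ [LTF16, Def. 2]. Any set that computes these answer probabilities therefore has PA degree. So $Q$ computes no reflective oracle, and neither does the policy. ∎

## 5 Discussion

Theorem 2 shows that self-reference is no obstacle to computable learning in games. Theorem 10 attributes all the remaining incomputability to the task of listing the hypotheses.

Reflective oracles still provide something that our construction does not. They support exactly Bayes-optimal agents, and agents with different priors can share one oracle. Our self-play guarantee is for copies of one program, and other opponents are covered through the class $\Pi$ of Corollary 9. Algorithm 1 searches over tables for all histories and is far from practical. We prove no rate of convergence. As with other asymptotic guarantees, optimality is judged from the current history, so early irreversible mistakes are not ruled out.

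We do not know whether computable agents can make the difference in (1) converge almost surely under private monitoring. Our agents know their release times and may play badly just before them in every epoch, so that would take a different handover.

## A List of Notation

| Symbol | Meaning |
|---|---|
| $\sigma_g,\ n_g,\ w_g$ | the $g$-th game, its number of seats, its prior weight |
| $u_m$ | first time step of period $m$ |
| $u,\ v$ | start of a window, and the time one period after its end |
| $k,\ \ell,\ c$ | epoch, level, highest level under consideration |
| $X_t,\ U_t$ | record and truncated return of the focal seat |
| $\pi[x]$ | weight of the record $x$ under the plan $\pi$ |
| $\pi\oplus_t\phi$ | follow $\pi$ before time $t$, then $\phi$ |
| $P^{\phi,\rho}$ | the focal seat follows $\phi$, the others follow $\rho$ |
| $G_t$ | largest gain from deviating at time $t$ |
| $N^{\ell,s}$ | $g\le\ell$ and no seat carries the flag $(\ell,s)$ |
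| $Y^\ell,\ \Delta_\ell$ | the variable learned at level $\ell$, and the movement of its posterior |
| $\tau$ | number of periods from the start of the window to release |

## B Omitted Proofs

*Proof of Lemma 4.* Write $D:=D_\ell$ and $\kappa:=2^{-\ell}/(2D)$, so that $\theta_\ell=\kappa\,2^{-D^2}$. For a signed measure $\lambda$ on the values of $(Y^\ell,X_v)$, define
$$(L\lambda)(y,x):=\lambda(y,x)-P(Y^\ell=y\mid X_u=x_u)\sum_{y'}\lambda(y',x).$$
On null records, take any probability distribution as the conditional. The map $L$ is linear, $\|L\lambda\|_1\le2\|\lambda\|_1$, and $\Delta_\ell(\phi,\rho)=\|LP^{\phi,\rho}\|_1$.

For $a,b\ge0$ with $a+b\le1$, let
$$\pi_{a,b}:=(1-a-b)\pi+a\phi+b\rho,\qquad f(a,b):=LP^{\phi,\pi_{a,b}}.$$
We have to bound $\|f(0,1)\|_1$.

First let $a,b\in\{\kappa,2\kappa,\dots,D\kappa\}$. Then $a+b\le2^{-\ell}$, so $\pi_{a,b}$ is a level-$\ell$ experiment. The focal plan enters the $(y,x)$ term of $\Delta_\ell$ only as a factor, namely its weight at $x$. Since $\pi_{a,b}[x]\ge a\,\phi[x]$ and the level is quiet,
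$$\|f(a,b)\|_1\le\frac1a\Delta_\ell(\pi_{a,b},\pi_{a,b})\le\frac{2\theta_\ell}\kappa=2\cdot2^{-D^2}.$$

Define $f_D$ like $f$, but with the measure restricted to $\{g\le D\}$. By (3), $\|f-f_D\|_1\le2\cdot2^{-D^2}$ everywhere, so $\|f_D\|_1\le4\cdot2^{-D^2}$ on the grid. The games with $g\le D$ have at most $D-1$ non-focal seats. Hence $f_D$ is a polynomial of degree at most $D-1$ in each variable.

At any point of $[0,1]$, the absolute values of the Lagrange basis polynomials for the nodes $\kappa,\dots,D\kappa$ sum to at most
$$\sum_{j=1}^D\frac{\kappa^{1-D}}{(j-1)!\,(D-j)!}=\frac{(2^{\ell+2}D)^{D-1}}{(D-1)!}\le2^{(\ell+4)D},$$
where we used $D^{D-1}/(D-1)!\le e^D$. Interpolating in both variables gives
$$\|f(0,1)\|_1\le2^{(2\ell+8)D}\cdot4\cdot2^{-D^2}+2\cdot2^{-D^2}\le6\cdot2^{-D}\le4^{-\ell}.\qquad∎$$

*Proof of Lemma 5.* Let $R:=u_{M+1}$. Let $\mathcal K$ be the set of weight vectors, on records up to time $R$, of admissible plans that satisfy (H1). This is a nonempty compact convex polytope. The payoff
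$$W(\phi,\rho):=\mathbb E^{\phi,\rho}\Big[\sum_{t<R}\gamma_tr_t\Big]$$
is linear in $\phi$ and jointly continuous. By Kakutani's fixed point theorem, some $\pi'\in\mathcal K$ maximizes $W(\cdot,\pi')$ over $\mathcal K$. We let it follow $\pi$ at records of weight zero.

Let $t$ lie in period $j$ with $m\le j<M$. A deviation that starts at time $t$ and acts only on released records stays in $\mathcal K$, so it does not increase $W$. It leaves the rewards before $t$ unchanged. By (2), its gain in $U_t$ is therefore at most $2^{-j-1}\le2^{-k-1}$. Thus $\pi'$ satisfies (H2).

Each gap in (H2) is a maximum over finitely many deterministic deviations. So it is a continuous and computable function of the table of $\pi'$ before time $R$. The inequalities are strict and finite in number, and the entries prescribed by admissibility and (H1) are rational. Hence some finite plan satisfies all the conditions. We find one by checking all admissible finite plans with (H1) in parallel, to increasing precision. ∎

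*Proof of Lemma 11.* Measure the distance between two games at horizon $j$ by the largest difference of $\sigma(e_{1:t}\,\|\,a_{1:t})$ over all $t\le j$ and all arguments. Let $S_j$ be a computable finite set of $n$-seat games that is $2^{-j-3}$-dense for this distance. For example, take all games whose conditional probabilities lie on a fine enough rational grid up to time $j$ and are uniform afterwards.

Read a binary sequence as a choice of one game $\hat\sigma_j\in S_j$ for each $j$. If $\hat\sigma_j$ and $\hat\sigma_{j+1}$ are more than $2^{-j}$ apart at horizon $j$ for some $j$, output $\hat\sigma_j$ for the first such $j$. Otherwise output the game whose probabilities $\sigma(e_{1:t}\,\|\,a_{1:t})$ are the limits of those of the $\hat\sigma_j$. In both cases the first $j$ choices determine the output to within $2^{1-j}$ at horizon $j$. So the map is total and computable.

Given a computable game, we can search for $\hat\sigma_j\in S_j$ at distance less than $2^{-j-2}$ from it at horizon $j$. These choices form a computable sequence, pass all the checks, and decode to the given game. ∎
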